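# Non-Negative Wavelet Approximation of Copulas: The Gain from Free Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wavelet copula estimator can be built by expanding a joint density and then applying the quantile transformation. We ask how well the copulas of the probability densities in a fixed $N$-dimensional linear space can approximate a class of $d$-variate copulas in the supremum norm. For the class of all copulas the best order is exactly $N^{-1/d}$. For copula densities in an $L_p$ ball of radius at least 4 it is $N^{-\theta}$, up to logarithmic factors, with $\theta=1-(d-1)/(dp)$. One set of Haar wavelets attains this for every $p$. If the expansion must itself have uniform margins, the exponent is $\max\{1/d,1-1/p\}$, which is strictly smaller for $1<p<\infty$. We apply the results to time series whose copula density is square integrable and whose empirical process has a continuous weak limit. For these, $T^{d/(d+1)}$ coefficients, times a power of $\log T$, give a genuine copula that is asymptotically equivalent to the empirical copula.

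**KEYWORDS:** copula, shape-preserving approximation, superpattern, time series, wavelet, width

## 1 Introduction

An estimated copula is often used to simulate scenarios or to compute probabilities of joint losses. For such purposes it has to be a genuine copula. It is also convenient to describe it by a short list of coefficients in a basis fixed in advance.

Morettin et al. (2011), following the kernel construction of Fermanian and Scaillet (2003), estimate the copula of a time series in two steps. They expand the joint density in wavelets up to a given scale, and then compose the resulting distribution function with its own marginal quantile functions. If the expansion is a probability density, the outcome is a genuine copula, whatever the margins of the expansion may be. Their Assumption 6 allows $o(T)$ coefficients for $T$ observations, and their last section lists ways to make the expansion non-negative. Other wavelet estimators, such as those of Genest et al. (2009) and Autin et al. (2010), expand the copula density directly.

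The quantile step is normally viewed as a way to remove unknown margins, but it has a second effect. Increasing transformations of the coordinates do not change a copula, so the expansion may be fitted after any such transformation, and the transformation need not be stored. This suggests a question. *How many fixed basis functions are needed to approximate a copula by a genuine copula, and does the freedom to choose the margins reduce that number?*

We show that it does, and we determine the gain up to logarithmic factors. Suppose that the copulas of interest give mass at most $\omega(v)$ to each set of volume at most $v$, where $\omega$ is concave and $\omega(1/4)=1$. Up to logarithmic factors, the smallest worst-case error with $N$ basis functions is

$$N^{-1/d}\,\omega(N^{1/d-1})\quad\text{with the quantile step},\qquad \min\{N^{-1/d},\,\omega(1/N)\}\quad\text{without it}.$$

For an $L_2$ ball of bivariate densities these orders are $N^{-3/4}$ and $N^{-1/2}$. The lower bounds hold for every linear space, and the upper bounds are attained by Haar wavelets. To our knowledge, lower bounds that allow both an arbitrary space and the quantile step have not been given before.

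The choice of wavelets matters. We prove that a Haar space made of complete resolution levels cannot improve on $N^{-1/d}$, even for densities bounded by $(2d)^d$. This covers the Haar spaces of Morettin et al. (2011). It also covers hyperbolic crosses, which have errors close to $1/N$ when negative values are allowed.

Section 2 fixes the notation and Section 3 reviews related work. The estimator is defined in Section 4, and the results are stated in Section 5. Section 6 works out three examples and Section 7 discusses limitations. The Appendix contains the proofs.

## 2 Background

Throughout, $d\ge2$ and $N\ge2$. We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$ that depends only on $d$, and $a\asymp b$ if also $b\lesssim a$. The Lebesgue measure of $A$ is $|A|$, and $\|\cdot\|$ is the supremum norm.

### 2.1 Copulas

A finite measure and its distribution function (d.f.) are denoted by the same symbol. For every box $B$,

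$$|F(B)-G(B)|\le 2^d\|F-G\|. \tag{1}$$

For a probability d.f. $F$ with margins $F_i$, put

$$C_F(\mathbf u)=F(F_1^{-1}(u_1),\dots,F_d^{-1}(u_d)),\qquad F_i^{-1}(u)=\inf\{x:F_i(x)\ge u\}. \tag{2}$$

If the margins are continuous, $C_F$ is the copula of $F$. It is then the image of $F$ under $\mathbf x\mapsto(F_1(x_1),\dots,F_d(x_d))$, and it is invariant under strictly increasing transformations of the coordinates. Every copula is 1-Lipschitz in each variable. See Nelsen (2006).

### 2.2 Wavelets

We use the tensor Haar basis on $[0,1)^d$. Each element is a product of $d$ factors, and each factor is either $1_{[0,1)}$ or a Haar wavelet $\psi_{j,k}$, with $j\ge0$ and $0\le k<2^j$. The span of a set $\Lambda$ of basis elements is $V_\Lambda$.

If $m$ is a power of two, the functions that are constant on dyadic cubes of side $1/m$ are spanned by $m^d$ basis elements. The indicator of one dyadic cube of side at least $2^{-J}$ is a combination of at most $(J+1)^d$ of them.

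A *level* is obtained by fixing the type and scale of every factor and letting the translations vary. The supports in a level with $n$ elements have volume $1/n$. The *hyperbolic cross* $H_N$ is the span of all basis elements whose supports have volume at least $1/N$. Thus $V_\Lambda\subset H_N$ whenever $\Lambda$ is a union of levels with $\#\Lambda\le N$.

### 2.3 Non-negative density estimators

The Haar projection onto cubes of side $1/m$ replaces a measure $\mu$ by its histogram $\mu_m$. If the margins of $\mu$ have densities bounded by $a$, then

$$\|\mu-\mu_m\|\le da/m, \tag{3}$$

because the two d.f.'s are monotone and agree on the grid. If $\mu$ is a copula, so is $\mu_m$.

Projections onto other wavelet spaces may be negative. The remedies listed by Morettin et al. (2011) are of three kinds. One can use non-negative scaling functions (Cosma et al., 2007). One can square an expansion of the root density (Pinheiro and Vidakovic, 1997; see also Aya-Moreno et al., 2018). One can also take the positive part and renormalize. Theorem 1 addresses all three.

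## 3 Fixed and adaptive approximations

### 3.1 Fixed spaces

By (3), checkerboard copulas with $N$ cells approximate every copula with error $O(N^{-1/d})$; see Li et al. (1997). Truncated orthogonal expansions need not be copulas, and Koudou et al. (2026) give sufficient conditions for their positivity in Lancaster families. Optimal spaces under constraints on the approximant have been studied as relative and shape-preserving widths, beginning with functions of one variable (Konovalov, 1984; Konovalov and Leviatan, 2003). In that theory the approximant belongs to the linear space, which is no longer true after the transformation (2).

Without a sign constraint the dimension matters much less. Let $C$ have a density bounded by $M$. In each level, at most one wavelet has a non-zero integral over $[\mathbf 0,\mathbf u]$, and its contribution to $C(\mathbf u)$ is at most $M$ times the volume of its support. Summing over the omitted levels shows that projection onto $H_N$ has error $\lesssim M(\log N)^{d-1}/N$. Also $\dim H_N\lesssim N(\log N)^{d-1}$. See Dũng et al. (2018) for the general theory.

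### 3.2 Adaptive supports

Aistleitner et al. (2018) show that every probability measure on the cube is within $O((\log N)^{d-1/2}/N)$ of a measure with $N$ atoms. Maga (2026) studies the related approximation of bivariate copulas by permutations. In these results the positions of the atoms depend on the target.

A fixed support leads instead to superpatterns. If a permutation of length $N$ contains all patterns of length $k$, then $\binom Nk\ge k!$, and so $N\ge k^2/e^2$ (Arratia, 1999). Our main lower bound extends this count from point sets to linear spaces. The dimension of a symmetric tensor power takes the place of the number of subsets.

## 4 Wavelet estimators

For a linear space $V\subset L_1(\mathbb R^d)$, let $\mathcal S(V)$ be the set of copulas of the probability densities in $V$. Let $\mathcal S_0(V)\subset\mathcal S(V)$ be the set of copulas whose own density belongs to $V$. For sets of copulas $\mathcal K$ and $\mathcal S$, write

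$$E(\mathcal K,\mathcal S)=\sup_{C\in\mathcal K}\inf_{D\in\mathcal S}\|C-D\|.$$

The best errors with and without the quantile step are

$$e_N(\mathcal K)=\inf_{\dim V\le N}E(\mathcal K,\mathcal S(V)),\qquad e_N^0(\mathcal K)=\inf_{\dim V\le N}E(\mathcal K,\mathcal S_0(V)).$$

Our space combines a coarse grid with scattered fine cubes. Put

$$J=\lceil\log_2N\rceil,\qquad n=\Big\lfloor \frac{N}{3^d(J+1)^d}\Big\rfloor, \tag{4}$$

and let $m$ be the largest power of two with $m^d\le N/2$. Draw $n$ dyadic cubes of side $2^{-J}$ independently and uniformly. With probability at least $1-N^{-d}$ they have property (9) of the Appendix. Fix one family $P$ with that property.

Let $\Lambda_N$ consist of the basis elements needed to represent the dyadic cubes of side $1/m$ and the cubes in $P$. Then $\#\Lambda_N\le m^d+n(J+1)^d\le N$. For the finitely many $N$ with $n=0$, take only the constant function. The set $\Lambda_N$ depends neither on the data nor on the class of copulas.

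Given observations $\mathbf X_1,\dots,\mathbf X_T$, let $C_T$ be the empirical copula, that is, (2) applied to the empirical d.f. For $N=N(T)$, define $\tilde C_T$ as the first element of a fixed dense sequence in $\mathcal S(V_{\Lambda_N})$ such that

$$\|\tilde C_T-C_T\|\le\inf_{D\in\mathcal S(V_{\Lambda_N})}\|D-C_T\|+1/T. \tag{5}$$

Like the estimator of Morettin et al. (2011), $\tilde C_T$ is recovered from wavelet coefficients by integration and (2). It is always a genuine copula.

## 5 Properties of the estimators

We describe a class of copulas by how strongly its members may concentrate.

**Assumption 1.** *The function $\omega:(0,\infty)\to(0,1]$ is concave and non-decreasing, and $\omega(1/4)=1$.*

Let $\mathcal K_\omega$ be the class of copulas with $C(A)\le\omega(v)$ for all Borel sets $A$ and all $v>0$ such that $|A|\le v$. The choice $\omega\equiv1$ gives the class $\mathcal C$ of all copulas. Concavity implies

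$$\omega(v)\ge\omega(v')\min\{1,v/v'\},\qquad v,v'>0. \tag{6}$$

In particular $\omega(v)\ge\min\{1,4v\}$, so $\mathcal K_\omega$ contains every copula with density at most 4. Put $L_N=(\log_2N)^{3d+2}$ and

$$r_N(\omega)=N^{-1/d}\omega(N^{1/d-1}),\qquad \bar r_N(\omega)=N^{-1/d}\omega(L_NN^{1/d-1}).$$

By (6), $r_N\le\bar r_N\le L_Nr_N$.

The first result is the lower bound. It allows the space to be selected from a large collection, as happens when the scales or the wavelet family are chosen from the data.

**Theorem 1.** *Let Assumption 1 hold. Consider at most $\exp(N^{1/d})$ linear spaces, each of dimension at most $N$, and let $w$ range over their union.*

*(i) If the spaces lie in $L_1(\mathbb R^d)$ and $\mathcal S$ consists of the copulas of those $w$ that are probability densities, then*

$$E(\mathcal K_\omega,\mathcal S)\gtrsim r_N(\omega).$$

*(ii) The same bound holds if the spaces lie in $L_2(\mathbb R^d)$ and $\mathcal S$ consists of the copulas of the densities $w^2$, with $\|w\|_2=1$.*

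*(iii) If the spaces lie in $L_1(\mathbb R^d)$ and $\mathcal S$ consists of the copulas of the densities $w_+/\int w_+$, with $w\ne0$ and $\int w\ge0$, then $E(\mathcal C,\mathcal S)\gtrsim N^{-1/d}$.*

The Haar space of Section 4 attains the bound in (i) for all $\omega$ at once, apart from the factor $L_N$ inside $\omega$.

**Theorem 2.** *For every $\omega$ satisfying Assumption 1, $E(\mathcal K_\omega,\mathcal S(V_{\Lambda_N}))\lesssim\bar r_N(\omega)$. Consequently*

$$r_N(\omega)\lesssim e_N(\mathcal K_\omega)\lesssim\bar r_N(\omega).$$

The proof shows where the gain comes from. The margins are chosen so that the coarse grid follows the quantiles of the most concentrated part of the copula. The error on that part is then its mass divided by $m$, up to a constant. The next theorem shows that no choice of basis reproduces this effect when the margins are fixed.

**Theorem 3.** *Under Assumption 1,*

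$$\min\{N^{-1/d},\omega(1/N)\}\lesssim e_N^0(\mathcal K_\omega)\lesssim\min\{N^{-1/d},\omega(L_N/N)\}.$$

*The upper bound is attained by a set of at most $N$ Haar wavelets that depends on $\omega$.*

Complete levels cannot replace the scattered cubes.

**Theorem 4.** *For every $N$ there is a copula $C$ with density at most $(2d)^d$ such that*

$$\|C-D\|\gtrsim N^{-1/d}\qquad\text{for all }D\in\mathcal S(H_N).$$

*In particular this holds for all $D\in\mathcal S(V_\Lambda)$, for every union of levels $\Lambda$ with $\#\Lambda\le N$.*

We now turn to time series.

**Assumption 2.** *The vectors $\mathbf X_t$ have a common d.f. $F$, with continuous margins and copula $C\in\mathcal K_\omega$.*

Let $G_T$ be the empirical d.f. of $\mathbf U_t=(F_1(X_{1t}),\dots,F_d(X_{dt}))$, $t=1,\dots,T$.

**Assumption 3.** *The process $\alpha_T=\sqrt T(G_T-C)$ converges weakly in $\ell^\infty([0,1]^d)$ to a process $\alpha$ with continuous paths.*

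Bücher and Volgushev (2013) collect mixing conditions that imply Assumption 3.

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(i) Almost surely, $\|\tilde C_T-C\|\lesssim\|G_T-C\|+\bar r_N(\omega)+1/T$.*

*(ii) If Assumption 3 holds and $\sqrt T\,\bar r_N(\omega)\to0$, then $\sqrt T\|\tilde C_T-C_T\|\to0$ in probability.*

*(iii) Let $V_T$ be non-random spaces of dimension at most $N(T)$. If $\sqrt T\,r_N(\omega)\to\infty$, no estimator with values in $\mathcal S(V_T)$ is $\sqrt T$-consistent uniformly over $\mathcal K_\omega$.*

Part (ii) transfers the limit theory of $C_T$ to $\tilde C_T$. Suppose in addition that the series is strictly stationary, that $\alpha$ is centered Gaussian, and that each $\partial_iC$ exists and is continuous on $\{\mathbf u:0<u_i<1\}$. Corollary 2.5 of Bücher and Volgushev (2013) states that $\sqrt T(C_T-C)$ then converges weakly to

$$\alpha(\mathbf u)-\sum_{i=1}^d\partial_iC(\mathbf u)\,\alpha(1,\dots,1,u_i,1,\dots,1),$$

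where $\partial_iC$ is set to zero for $u_i\in\{0,1\}$. Under the conditions of (ii), $\sqrt T(\tilde C_T-C)$ has the same Gaussian limit.

## 6 Some examples

In this section the constants may also depend on $M$. We use a property of the copulas constructed in the lower bounds of Theorems 1 and 3. Each has constant density on a set of some volume $v\le1/4$. In Theorem 1 this set has mass $\omega(v)/2$ and the density elsewhere is at most 2. In Theorem 3 it has mass at most $\omega(v)/6$ and the density elsewhere is at most 3.

**(1) All copulas.** Taking $\omega\equiv1$ gives

$$e_N(\mathcal C)\asymp e_N^0(\mathcal C)\asymp N^{-1/d}.$$

On this class the Haar space of Morettin et al. (2011), with equal scales, has the best possible order. None of the three remedies in Section 2.3 improves it.

**(2) Bounded mutual information.** Let $\mathcal I_M$ be the class of copulas with a density $c$ such that $\int c\log c\le M$, where $M\ge3$. The function

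$$\omega(v)=\frac{M+1}{\max\{M+1,\log(1/v)\}}$$

satisfies Assumption 1. Jensen's inequality on $A$ and on its complement gives $C(A)\log(1/|A|)\le M+\log2$, so $\mathcal I_M\subset\mathcal K_\omega$. The two kinds of test copulas have $\int c\log c$ at most $\log2+(M+1)/2$ and $\log3+(M+1)/6$, respectively. Both therefore lie in $\mathcal I_M$, and we obtain the exact orders

$$e_N(\mathcal I_M)\asymp\frac{N^{-1/d}}{\log N},\qquad e_N^0(\mathcal I_M)\asymp N^{-1/d}.$$

**(3) Densities in $L_p$.** Let $\mathcal B_p$ be the class of copulas with $\|c\|_p\le M$, where $1\le p\le\infty$ and $M\ge4$. For the upper bounds use Hölder's inequality and $\omega(v)=\min\{1,Mv^{1-1/p}\}$. For the lower bounds use $\omega(v)=\min\{1,(4v)^{1-1/p}\}$. The test copulas then have $L_p$ norms at most $2+4/2$ and $3+4/6$, so they lie in $\mathcal B_p$. Hence

$$N^{-\theta}\lesssim e_N(\mathcal B_p)\lesssim L_N^{1-1/p}N^{-\theta},\qquad \theta=1-\frac{d-1}{dp}, \tag{7}$$

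$$N^{-\theta_0}\lesssim e_N^0(\mathcal B_p)\lesssim L_N^{1-1/p}N^{-\theta_0},\qquad \theta_0=\max\Big\{\frac1d,\,1-\frac1p\Big\}. \tag{8}$$

We have $\theta>\theta_0$ exactly when $1<p<\infty$.

For $p=2$ the exponents are $\theta=(d+1)/(2d)$ and $\theta_0=1/2$. Theorem 5(ii) then applies with $N$ equal to $T^{d/(d+1)}$ times a power of $\log T$. This is $o(T)$ in every dimension. By part (iii), uniform $\sqrt T$-consistency over $\mathcal B_2$ is impossible with a smaller power of $T$. By (8), it is also impossible with $o(T)$ coefficients if the expansion must itself be a copula density.

## 7 Further remarks

The orders in the first two examples are exact. In the third we have found the power of $N$, but not, in general, the power of $\log N$. We have not tried to minimize the exponent in $L_N$. For positive parts of expansions, our lower bound is stated only for the class of all copulas.

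The estimator (5) is a minimum distance fit, and its coefficients are not empirical wavelet coefficients. Theorem 5 therefore does not settle the conjecture of Morettin et al. (2011) that their own estimator is asymptotically Gaussian. The constants in our construction are large, and we have not studied computation or finite-sample performance. An explicit choice of $P$ and an efficient fitting algorithm would be the next steps.

## Appendix

We begin with four auxiliary lemmas, for which we claim no novelty.

**Lemma 1.** *If $F$ and $G$ are probability d.f.'s and $G$ has continuous margins, then $\|C_F-C_G\|\le(d+1)\|F-G\|$.*

*Proof.* Put $x_i=F_i^{-1}(u_i)$. Since $F_i(x_i-)\le u_i\le F_i(x_i)$ and $G_i$ is continuous, $|G_i(x_i)-u_i|\le\|F-G\|$. Now use $C_F(\mathbf u)=F(\mathbf x)$, the identity $G(\mathbf x)=C_G(G_1(x_1),\dots,G_d(x_d))$ and the Lipschitz property of $C_G$. ∎

The next bound is familiar from sampling in linear spaces; see, for example, Langberg and Schulman (2010).

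**Lemma 2.** *Let $\gamma\in\{1,2\}$ and let $W\subset L_\gamma$ have finite dimension. There is $\Phi\ge0$ with $\int\Phi\le\dim W$ such that $|w|^\gamma\le\Phi$ a.e. for every $w\in W$ with $\|w\|_\gamma=1$.*

*Proof.* For $\gamma=2$ take $\Phi=\sum w_i^2$ for an orthonormal basis $(w_i)$. For $\gamma=1$, Auerbach's lemma gives a basis of unit vectors whose coordinate functionals have norm one. Take $\Phi=\sum|w_i|$. ∎

The third lemma combines the minimax theorem with an $\varepsilon$-net argument (Haussler and Welzl, 1987) and the sparse approximation used in margin bounds (Schapire et al., 1998). For related results on positive weights at random nodes, see Neumayer et al. (2026).

**Lemma 3.** *Let $J$ and $n\ge1$ be as in (4). With probability at least $1-N^{-d}$, the random family $P$ of Section 4 has the following property. For every $M$ and every measure $\mu$ on $[0,1)^d$ with density at most $M$, there is a non-negative combination $\nu$ of the uniform measures on the cubes of $P$, with the same mass as $\mu$, such that $\|\mu-\nu\|\lesssim ML_N/N$.*

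*Proof.* Let $\mathcal R$ be the family of dyadic boxes with all sides at least $2^{-J}$. Every point lies in $\lambda=(J+1)^d$ of them. Put $\Theta=2\,\#\mathcal R+1$, so that $\log\Theta\lesssim J$. Let $\mathcal H_s$ be the set of sums of at most $s$ terms $\pm1_R$, $R\in\mathcal R$, with repetitions allowed. It has at most $\Theta^s$ elements.

If $H\in\mathcal H_s$ and $|\{H>0\}|>2s\log\Theta/n$, then $P$ misses $\{H>0\}$ with probability at most $\Theta^{-2s}$. Hence, outside an event of probability at most $\sum_{s\ge1}\Theta^{-s}\le N^{-d}$, we have for all $s\ge1$

$$H\in\mathcal H_s,\quad H\le0\text{ on }P\quad\Longrightarrow\quad|\{H>0\}|\le\frac{2s\log\Theta}{n}. \tag{9}$$

Assume (9). Let $h=\sum_Ra_R1_R$ satisfy $\sum|a_R|\le2$ and $h\le0$ on $P$. For $0<y\le2$ put $\delta=y/(2\lambda)$. Round each $a_R/\delta$ toward zero to an integer $z_R$, and set $H=\sum z_R1_R-\lambda$. Then

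$$h/\delta-2\lambda\le H\le h/\delta.$$

Thus $H\le0$ on $P$ and $H>0$ on $\{h>y\}$. The whole cube belongs to $\mathcal R$, so $H\in\mathcal H_s$ for some $s\le2/\delta+\lambda\le6\lambda/y$. By (9), $|\{h>y\}|\le12\lambda\log\Theta/(ny)$. Integrating over $y$ gives

$$\int h_+\le\frac1n+\frac{12\lambda\log\Theta}{n}\log(2n)\lesssim\frac{J^{d+2}}n.$$

Write $h_a=\sum a_R1_R$, and let $\nu$ range over the measures allowed in the statement. The minimax theorem gives

$$\min_\nu\max_{R\in\mathcal R}|\mu(R)-\nu(R)|=\max_{\sum|a_R|\le1}\int\big(h_a-\max_Ph_a\big)\,d\mu\lesssim\frac{MJ^{d+2}}n,$$

since the integrand is a function $h$ of the kind just considered.

A box $[\mathbf 0,\mathbf x)$ with $\mathbf x$ on the grid of mesh $2^{-J}$ is a disjoint union of at most $J^d$ members of $\mathcal R$. By monotonicity, passing to arbitrary $\mathbf x$ adds at most $dM2^{-J}$ to the error. Therefore $\|\mu-\nu\|\lesssim MJ^{2d+2}/n\lesssim ML_N/N$. ∎

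The last lemma is the usual splitting between $L_1$ and $L_\infty$ (Bennett and Sharpley, 1988).

**Lemma 4.** *For $C\in\mathcal K_\omega$ and $v>0$ there is a set $Z$ with $C(Z)\le\omega(v)$, outside which $C$ has a density bounded by $\omega(v)/v$.*

*Proof.* Let $c$ be the density of the absolutely continuous part of $C$. Let $Z$ be the union of $\{c>\omega(v)/v\}$ and a null set carrying the singular part. If $|Z|\ge v$, a subset of $Z$ of volume $v$ has mass greater than $\omega(v)$, which is impossible. So $|Z|<v$ and $C(Z)\le\omega(v)$. ∎

**Proof of Theorem 1.** We sample permutations from a copula, as in Hoppen et al. (2013), and bound the integral of the supremum of the sample densities, a quantity introduced by Shtarkov (1987). Parts (i) and (ii) are treated together, with $\gamma=1$ and $\gamma=2$ respectively.

*Step 1: test copulas.* For $a,b\in\{0,1\}$ let

$$A_{ab}=[\tfrac a2,\tfrac{a+1}2)\times[\tfrac b2,\tfrac{b+1}2)\times[0,1)^{d-2}.$$

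Put

$$K=2^{4d+5}e^{d+2},\qquad k=\lceil KN^{1/d}\rceil,\qquad v=k^{1-d}/4,\qquad\tau=\omega(v)/2.$$

By (6), $k^{1-d}/2\le\tau\le1/2$.

Divide each side of $A_{01}$ into $k$ equal intervals. For a tuple $\pi=(\pi_2,\dots,\pi_d)$ of permutations of $\{1,\dots,k\}$, let $Q_j^\pi$ be the open cell in position $(j,\pi_2(j),\dots,\pi_d(j))$. These $k$ cells have total volume $v$. Let $C_\pi$ give mass $\tau/k$ to each of them, mass $\tau$ to $A_{10}$, and mass $1/2-\tau$ to each of $A_{00}$ and $A_{11}$, uniformly in each case.

All margins of $C_\pi$ are uniform, and its density outside the cells is at most 2. If $|A|\le v'\le1/4$, then by (6)

$$C_\pi(A)\le2v'+\tau\min\{1,v'/v\}\le\omega(v').$$

Thus $C_\pi\in\mathcal K_\omega$.

Put $\delta=2^{-d-1}\tau/k$. Since $k\le2KN^{1/d}$, (6) gives $\delta\gtrsim r_N(\omega)$. Suppose that for every $\pi$ there is an admissible density $g_\pi=|w_\pi|^\gamma$ whose copula $D_\pi$ satisfies $\|D_\pi-C_\pi\|\le\delta$. We derive a contradiction.

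*Step 2: restriction to a quadrant.* Fix $\pi$, and let $G_1,\dots,G_d$ be the marginal d.f.'s of $g_\pi$. Let $\tilde Q_j^\pi$ be the preimage of $Q_j^\pi$ under $\mathbf x\mapsto(G_1(x_1),\dots,G_d(x_d))$. These sets lie in the quadrant

$$\tilde A_\pi=\{\mathbf x:G_1(x_1)<1/2,\ G_2(x_2)>1/2\}.$$

By (1),

$$\int_{\tilde Q_j^\pi}g_\pi=D_\pi(Q_j^\pi)\ge\frac\tau{2k},\qquad\int_{\tilde A_\pi}g_\pi=D_\pi(A_{01})\le2\tau. \tag{10}$$

The quadrant depends on $\pi$, so we round it to a member of a small family. For each space $V$ in the collection, take $\Phi$ from Lemma 2. Divide each of the first two axes into $s=\lceil N/\tau\rceil$ intervals such that $\Phi$ has integral at most $\tau$ over each corresponding slab. Consider the $s^2$ sets $B_1\times B_2\times\mathbb R^{d-2}$, where $B_1$ is a union of initial intervals of the first axis and $B_2$ is a union of final intervals of the second.

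Using a space that contains $w_\pi$, let $B_\pi$ be the smallest such set containing $\tilde A_\pi$. The difference $B_\pi\setminus\tilde A_\pi$ lies in two slabs, and $g_\pi\le\Phi$. Hence $\int_{B_\pi}g_\pi\le4\tau$. The probability density $f_\pi=g_\pi1_{B_\pi}/\int_{B_\pi}g_\pi$ therefore satisfies

$$\int_{\tilde Q_j^\pi}f_\pi\ge\frac1{8k},\qquad j=1,\dots,k. \tag{11}$$

*Step 3: rank patterns.* Let $\Omega_\pi\subset(\mathbb R^d)^k$ be the set of $k$-tuples of points that have no ties in any coordinate and whose set of rank vectors is $\{(j,\pi_2(j),\dots,\pi_d(j)):j\le k\}$. The $(k!)^{d-1}$ sets $\Omega_\pi$ are disjoint.

The $G_i$ are non-decreasing, so a tuple with one point in each $\tilde Q_j^\pi$, in any order, belongs to $\Omega_\pi$. By (11),

$$\int_{\Omega_\pi}f_\pi^{\otimes k}\ge k!\,(8k)^{-k}. \tag{12}$$

*Step 4: counting dimensions.* Fix a space $V$ and one of its $s^2$ sets $B$. For $w\in V$, the function $(w1_B)^{\otimes k}$ is a homogeneous polynomial of degree $k$ in the coordinates of $w$, with coefficients in $L_\gamma(\mathbb R^{dk})$. These functions span a space of dimension at most

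$$\binom{N+k-1}{k}\le\frac{(N+k)^k}{k!}.$$

By Lemma 2, all densities $f_\pi^{\otimes k}$ associated with the pair $(V,B)$ are dominated by one function whose integral is at most this number. Sum (12) over $\pi$ and use the disjointness of the sets $\Omega_\pi$. This gives

$$(k!)^{d}(8k)^{-k}\le\exp(N^{1/d})\,s^2\,\frac{(N+k)^k}{k!}. \tag{13}$$

We have $s\le2Nk^{d-1}\le k^{2d}$, so $s^{2/k}\le2^{4d}$. Also $N^{1/d}\le k$, $N+k\le2k^d/K$ and $k!\ge(k/e)^k$. Taking $k$-th roots in (13) yields

$$\frac{k^d}{8e^{d+1}}\le e\,2^{4d}\,\frac{2k^d}{K}.$$

This says $K\le2^{4d+4}e^{d+2}$, a contradiction. Parts (i) and (ii) follow.

For (iii), take $\omega\equiv1$, so that $\tau=1/2$, and let $g_\pi=(w_\pi)_+/\int(w_\pi)_+$. The first inequality in (10) still holds. Since $\int w_\pi\ge0$, the density $f_\pi=|w_\pi|/\|w_\pi\|_1$ is at least $g_\pi/2$, and so it satisfies (11). Steps 3 and 4 now apply with $\gamma=1$ and $B=\mathbb R^d$. ∎

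**Proof of Theorem 2.** We prove a slightly stronger statement, which is needed for Theorem 5. If $C\in\mathcal K_\omega$ and $\mu$ is a probability measure with $\mu\le2C$ as measures, then

$$\inf_{D\in\mathcal S(V_{\Lambda_N})}\|C_\mu-D\|\lesssim\bar r_N(\omega). \tag{14}$$

If $n=0$, then $N$ is bounded and $\bar r_N\gtrsim1$ by (6), so we may assume $n\ge1$.

Apply Lemma 4 with $v=L_NN^{1/d-1}$. Write $\mu=\mu'+\mu''$, where $\mu''$ is the restriction of $\mu$ to $Z$. Then $\mu'$ has density at most $2\omega(v)/v$, and $\mu''$ has mass at most $2\omega(v)$.

Let $R_i$ be the $i$-th marginal d.f. of $\mu''$ after normalization to mass one, with $R_i(u)=u$ if $\mu''=0$. It is continuous because $\mu\le2C$. Put

$$\varphi_i(u)=\frac{u+R_i(u)}2.$$

This is an increasing homeomorphism of $[0,1]$. Each of its increments is at least half the corresponding increment of $u$, and at least half that of $R_i$.

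Let $\sigma'$ and $\sigma''$ be the images of $\mu'$ and $\mu''$ under $(\varphi_1,\dots,\varphi_d)$. Then $\sigma'$ has density at most $2^{d+1}\omega(v)/v$, and the margins of $\sigma''$ have densities at most $4\omega(v)$. The copula of $\sigma'+\sigma''$ is $C_\mu$.

Approximate $\sigma'$ by a measure $\nu'$ from Lemma 3, and $\sigma''$ by its histogram $\nu''$ of mesh $1/m$. The probability measure $\nu=\nu'+\nu''$ has a density in $V_{\Lambda_N}$. By Lemma 3 and (3),

$$\|\sigma'+\sigma''-\nu\|\lesssim\frac{\omega(v)}v\,\frac{L_N}N+\frac{\omega(v)}m\lesssim N^{-1/d}\omega(v)=\bar r_N(\omega).$$

Lemma 1 gives (14) with $D=C_\nu$. Taking $\mu=C$ proves the upper bound. The lower bound is Theorem 1(i). ∎

**Proof of Theorem 3.** *Lower bound.* Let $k$ be the smallest positive integer with $(2k)^d>12N$. Put

$$h=\frac1{2k},\qquad\varepsilon=\frac{\min\{h,\omega(h^d)\}}{3d}.$$

By (6), $\varepsilon\gtrsim\min\{N^{-1/d},\omega(1/N)\}$.

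The box $A_{01}$ consists of $h^{-d}/4>3N$ grid cubes of side $h$. For one of them, $Q=I_1\times\dots\times I_d$, set $\rho_i=1-(\varepsilon/h)1_{I_i}$. Let $C_Q$ spread mass $\varepsilon$ uniformly on $Q$ and vanish on the rest of $A_{01}$. On $A_{00}$, $A_{11}$ and $A_{10}$, give it densities proportional to $\prod_i\rho_i(u_i)$, with masses $1/2-\varepsilon$, $1/2-\varepsilon$ and $\varepsilon$ respectively.

The part outside $A_{01}$ has $i$-th marginal density $\rho_i$, so $C_Q$ is a copula. Its density there is at most $2(1-\varepsilon)^{2-d}\le3$. If $|A|\le v'\le1/4$, then by (6)

$$C_Q(A)\le3v'+\varepsilon\min\{1,v'/h^d\}\le\tfrac34\omega(v')+\tfrac16\omega(v').$$

Thus $C_Q\in\mathcal K_\omega$.

Suppose that $\dim V\le N$ and that every $C_Q$ is within $2^{-d-1}\varepsilon$ of a copula with density $g_Q\in V$. By (1), $\int_Qg_Q\ge\varepsilon/2$ and $\int_{A_{01}}g_Q\le3\varepsilon/2$. Apply Lemma 2 to the restrictions of the members of $V$ to $A_{01}$. The resulting $\Phi$ satisfies $\int_Q\Phi\ge1/3$ for every $Q$. Hence $\int\Phi>N$, a contradiction.

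*Upper bound.* The order $N^{-1/d}$ follows from (3). For the other bound we may again assume $n\ge1$.

Split $C$ by Lemma 4 with $v=L_N/N$. Approximate the bounded part by Lemma 3, and spread the remaining mass over one cube of $P$. This gives a probability measure $\nu$ carried by $P$ with $\|C-\nu\|\le\varepsilon'=\kappa\omega(v)$, where $\kappa\ge1$ depends only on $d$. If $\varepsilon'\ge1$ there is nothing to prove. Otherwise $2^{-J}\le\varepsilon'<1$ by (6). Let $h'$ be the power of two in $[\varepsilon',2\varepsilon')$.

The marginal d.f.'s of $\nu$ differ from the identity by at most $\varepsilon'$. Hence $C_\nu$ is carried by the dyadic cubes of side $h'$ that contain a member of $P$, together with their neighbours. There are at most $3^dn$ such cubes, and they do not depend on $C$. Their indicators lie in the span of at most $3^dn(J+1)^d\le N$ basis elements.

The histogram of $C_\nu$ of mesh $h'$ is a copula with density in this span. By Lemma 1 and (3), it is within $(d+1)\varepsilon'+dh'\lesssim\omega(L_N/N)$ of $C$. ∎

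**Proof of Theorem 4.** In this proof let $m$ be the smallest power of two with $m^d>N$. Every basis element of $H_N$ has a factor whose support has length at least $2/m$. That factor is constant on dyadic intervals of length $1/m$. Consequently

$$\int g(\mathbf x)\prod_{i=1}^df_i(x_i)\,d\mathbf x=0,\qquad g\in H_N, \tag{15}$$

whenever each $f_i$ has integral zero and is supported in a dyadic interval of length $1/m$.

*The test copula.* Put $q=2d$. Divide $[0,1)$ into $q$ equal *blocks*, each block into $2m$ equal *groups*, and each group into $q$ equal *strips*. Let $a(u)\in\{1,\dots,q\}$ be the number of the block containing $u$. Let $b(u)\in\{1,\dots,q\}$ be the position of its strip within its group. With $u_{d+1}=u_1$, define

$$S_i=\{\mathbf u:b(u_i)=a(u_{i+1})\},\qquad S=\bigcap_{i=1}^dS_i.$$

Under Lebesgue measure, the $2d$ digits $a(u_i),b(u_i)$ are independent and uniform. Given any one coordinate, $S$ therefore has probability $q^{-d}$. So $q^d1_S$ is the density of a copula $C$.

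Let $g\in H_N$ be a probability density, with marginal d.f.'s $G_i$ and copula $D$. Each $S_i$ is a disjoint union of $2mq^2$ boxes, and $C(S_i)=1$. By (1),

$$D(S^c)\le2^{d+1}dmq^2\|C-D\|. \tag{16}$$

Since $m\le2N^{1/d}$, it remains to show that $D(S^c)\ge1/8$.

*Exceptional strips.* On axis $i$, the preimages under $G_i$ of the open groups and strips are non-empty open intervals. Call a group *bad* if its preimage contains a multiple of $1/m$. At most $m$ of the $2mq$ groups on each axis are bad. In every group, *mark* one strip whose preimage has maximal length.

Let $Y$ be the set of points with some coordinate in a bad group or a marked strip. Since $D$ has uniform margins,

$$D(Y)\le d\Big(\frac1{2q}+\frac1q\Big)=\frac34.$$

*Mass outside $S$.* Let $\Gamma$ be a product of $d$ groups. The digits $a(u_i)$ are constant on $\Gamma$, so $\Gamma\cap S$ is a single product of strips. It is either contained in $Y$ or disjoint from $Y$.

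In the second case, let $I_i$ be the preimage of its $i$-th strip, and let $I_i'$ be the preimage of the marked strip in the same group. The functions

$$f_i=1_{I_i}-\frac{|I_i|}{|I_i'|}1_{I_i'}$$

satisfy the conditions of (15), because the groups are not bad. Their product equals one on $\prod I_i$, is at least $-1$ everywhere, and vanishes outside the preimage of $\Gamma$. Since $g\ge0$, (15) gives

$$D(\Gamma\cap S)\le D(\Gamma\setminus S).$$

Summing over these $\Gamma$ yields $D(S\setminus Y)\le D(S^c)$. Hence $1\le D(Y)+2D(S^c)$, and $D(S^c)\ge1/8$. Together with (16), this proves the theorem. ∎

**Proof of Theorem 5.** Almost surely the $\mathbf X_t$ and the $\mathbf U_t$ have the same ranks, so $C_T=C_{G_T}$. Lemma 1 gives $\|C_T-C\|\le(d+1)\|G_T-C\|$. Part (i) follows from (5), Theorem 2 and the triangle inequality. Part (iii) follows from Theorem 1(i), which bounds the error from below for every possible value of the estimator.

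For (ii), we show that $G_T$ is very close to a probability measure bounded by $2C$. Let $\mathcal L_M$ be the set of functions

$$\mathbf u\mapsto\int_{[\mathbf 0,\mathbf u]}b\,dC,\qquad|b|\le M,\quad\int b\,dC=0.$$

These functions are continuous. Let $\mathcal L$ be the uniform closure of $\bigcup_M\mathcal L_M$. We claim that $\alpha\in\mathcal L$ almost surely.

The set $\mathcal L$ is a closed subspace of the separable space of continuous functions on $[0,1]^d$. By the Hahn–Banach and Riesz theorems, it is the intersection of the kernels of countably many finite signed measures. Let $\sigma$ be one of them, and put $h(\mathbf x)=\sigma([\mathbf x,\mathbf 1])$. By Fubini's theorem, $\int bh\,dC=0$ for every bounded $b$ with $\int b\,dC=0$. Taking $b=h-\int h\,dC$ shows that $h$ is constant $C$-almost everywhere. Each $\mathbf U_t$ has law $C$, so

$$\int\alpha_T\,d\sigma=\frac1{\sqrt T}\sum_{t=1}^T\Big(h(\mathbf U_t)-\int h\,dC\Big)=0\quad\text{a.s.}$$

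The bounded Borel functions with $\sigma$-integral zero form a closed subset of $\ell^\infty([0,1]^d)$. The portmanteau theorem gives $\int\alpha\,d\sigma=0$ almost surely, and the claim follows.

Fix $\delta>0$. By the claim, there is $M$ such that $\Pr\{\operatorname{dist}(\alpha,\mathcal L_M)\ge\delta\}<\delta$. By the portmanteau theorem, the same inequality holds for $\alpha_T$, in outer probability, for all large $T$.

Outside this event there is $b$, with $|b|\le M$ and $\int b\,dC=0$, such that $d\mu=(1+b/\sqrt T)\,dC$ satisfies $\|G_T-\mu\|\le\delta/\sqrt T$. For $T\ge M^2$, $\mu$ is a probability measure and $\mu\le2C$. Lemma 1, (14) and (5) now give

$$\sqrt T\|\tilde C_T-C_T\|\lesssim\delta+\sqrt T\,\bar r_N(\omega)+T^{-1/2}.$$

Since $\delta$ is arbitrary, (ii) follows. ∎
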